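# Expectation Propagation in Constrained Bayesian Optimization: Provable Non-Convergence and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** When infeasible evaluations return only a failure message, constrained Bayesian optimization can model the constraint by a censored Gaussian process and fit it by expectation propagation (EP). Existing convergence theorems do not cover this algorithm. We prove that it can fail to converge, and that the approximation is responsible. For a Matérn kernel of smoothness $\nu>2$, any dimension $d>2\nu$ and any initial design, we construct an infinitely smooth problem on which the EP algorithm never improves its initial value. With the exact posterior, the same infill criterion solves that problem in finitely many steps. The threshold is sharp for the underlying family: if $d<2\nu$, EP explores an infeasible ball densely, whereas if $d>2\nu$, it visits each compact subset of the ball only finitely often. For the Matérn $5/2$ kernel, non-convergence occurs in every dimension $d\ge6$.

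## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\qquad x\in\Omega=[-1,1]^d,\tag{1}$$

under *partial observations*. A feasible evaluation returns $f(x)$ and $g(x)$. An infeasible one, called a *failure*, reveals only that $g(x)>0$. Such feedback is common in controller tuning and robot learning [1].

Wang and Li [2] proposed the algorithm CBOB for this setting. Its constraint model is a Gaussian process (GP) with Gaussian likelihoods at feasible points and step likelihoods at failures, fitted by EP [3]. Its infill criterion multiplies expected improvement (EI) by a probability of feasibility (POF), enlarged to encourage exploration. Two questions remain.

- First, the convergence theorem in [2] assumes that all constraint values are observed. No EP step is then needed. Does the algorithm converge under the partial observations for which it was designed?
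- Second, [2, Section E.1] observes that the fitted model remains uncertain at points that have already failed. Does this only waste evaluations, or can it change the limit?

Our contributions are as follows.

- We prove that CBOB with a fixed prior is inconsistent when $d>2\nu$. The counterexamples lie in the reproducing kernel Hilbert space (RKHS) of the prior and have a regular constraint. The result also covers ordinary constrained EI with the same model.
- We show that exact inference solves the same problems in finite time, and that the condition $d>2\nu$ is sharp for our family of problems, apart from the case of equality.
- We develop bounds valid at every EP fixed point, for arbitrary adaptive designs. They require no closeness between EP and the exact posterior.

## 2. Related Works

### 2.1 Convergence of Constrained Bayesian Optimization

Vazquez and Bect [4] proved consistency of EI with a fixed prior, and Bull [5] obtained rates. Wang et al. [6] proved rates for constrained EI for all $f,g$ in the RKHS, assuming complete observations. For problems with failures, Bachoc et al. [7] proved almost sure convergence under the prior, using a GP conditioned exactly on signs. Iwazaki et al. [8] gave regret bounds for a failure-aware confidence bound method. None of these analyses includes an EP approximation.

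### 2.2 Surrogate Models for Censored Constraints

Marco et al. [9] earlier combined constrained EI with an EP fit to real values and failure labels. Petit et al. [10] proved convergence for a different model, which replaces relaxed observations by a constrained mode. Cunningham et al. [11] showed that redundant truncation factors make EP inaccurate. Our result shows that an optimizer can generate such redundancy itself, with permanent consequences.

### 2.3 Failures of Exploration

EI can be inconsistent with estimated hyperparameters [5] or very smooth kernels [12]. From [5] we take the device of hiding an optimum in a region missed on a flat objective. Phan et al. [13] showed that small inference errors can give Thompson sampling linear regret. Here the prior is a fixed Matérn process, and the inference error is the one EP actually makes. The mechanism resembles entropic repulsion of Gaussian fields [14]. Its analysis uses Boggio's formula [15, 16] and a perturbation argument modeled on Grunau and Sweers [17].

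## 3. Preliminaries

### 3.1 Surrogate Model

Let $k$ be a Matérn kernel of smoothness $\nu>2$, with $k(x,x)=1$. Its spectral density is proportional to $(\kappa^2+|\xi|^2)^{-s}$, where $\kappa>0$ and

$$s=\nu+d/2.$$

Its RKHS $H$, with norm $\|\cdot\|$, is the Sobolev space $H^s(\mathbb R^d)$. It contains $C_c^\infty$ and embeds in $C^2$. We model $f$ and $g$ by independent centered GPs with this fixed kernel.

After $n$ evaluations, let $S$ be the set of feasible evaluated points. Let $y_1,\dots,y_N$ be the failures, listed with repetitions. We usually suppress $n$. Conditioning the prior on $g|_S$ gives a process $\Gamma$ with mean $m$, covariance $K$ and standard deviation $p$. The *exact posterior* is the law of $\Gamma$ given

$$\mathcal E=\{\Gamma(y_j)>0\text{ for all }j\}.$$

EP replaces the $j$-th indicator by a *site* $\exp\big(b_j\Gamma(y_j)-\tau_j\Gamma(y_j)^2/2\big)$. This gives a GP with mean $\mu$ and standard deviation $\sigma$. We put $u=\mu/\sigma$ outside $S$.

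The $j$-th *cavity* is the marginal at $y_j$ after site $j$ is removed. At a *fixed point*, each cavity is a proper Gaussian whose truncation to $(0,\infty)$ has mean $\mu(y_j)$ and variance $\sigma(y_j)^2$. Fixed points exist by Lemma 4, and the algorithm may use any of them. This is the noise-free, step-likelihood model that [2] implements by setting two smoothing parameters to $10^{-6}$.

### 3.2 Infill Criterion

Let $f_n^*=\min_Sf$, and compute EI from $f|_S$. The next point satisfies

$$x_{n+1}\in\arg\max_{x\in\Omega}\ \mathrm{EI}(x)\,\min\{1,(1+\rho(x))\,\mathrm{POF}(x)\}.\tag{2}$$

The *EP algorithm* uses $\mathrm{POF}=\Phi(-u)$, where $\Phi$ is the standard normal distribution function, with density $\phi$. The *exact algorithm* uses $\mathrm{POF}(x)=\mathbb P(\Gamma(x)\le0\mid\mathcal E)$.

The exploration function $\rho$ may depend on the data, subject to $0\le\rho\le\bar\rho<1$. Constrained EI has $\rho=0$. CBOB uses $\rho=\Phi(\beta-u)-\Phi(-\beta-u)$, which is covered for every $\beta>0$.

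We assume that the maximum in (2) is attained, as it is when $\rho$ is continuous outside $S$. All choices are deterministic functions of the history, for example after fixing a seed. Before the first failure, the two algorithms have the same model and make the same choices.

## 4. Main Results

### 4.1 Non-Convergence under Partial Observations

**Theorem 1.** *Let $\nu>2$ and $d>2\nu$. For every nonempty finite initial design, there are $f,g\in C_c^\infty(\mathbb R^d)$ with the following properties. The initial design is feasible, $\nabla g\neq0$ at every zero of $g$ in $\Omega$, and the minimum of (1) is $-1$, attained at a strictly feasible point. Moreover:*

1. *the EP algorithm has $f_n^*=0$ for every $n$;*
2. *the exact algorithm has $f_n^*=-1$ for all sufficiently large $n$.*

In particular, the guarantee of [6] for all RKHS problems does not extend to partial observations handled by EP, even without a rate.

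### 4.2 The Critical Dimension

Fix $\Lambda>0$, and fix $\varepsilon\in(0,1/10)$ so small that

$$\vartheta:=(1+\bar\rho)\,\Phi(5\varepsilon)/(1-\varepsilon)<1.$$

**Definition 1 (Obstacle problem).** An obstacle problem of radius $R$ has $f\equiv0$ and a constraint satisfying $\|g\|\le\varepsilon$, $\nabla^2g\preceq-\Lambda I$ on $\Omega$, and

$$g(x)=\Lambda(R^2-|x-x^\circ|^2)\quad\text{on }D=B(x^\circ,R),\qquad |x^\circ|\le1/4.$$

By concavity, its infeasible set is the open ball $D$. We write $F=\Omega\setminus D$.

**Theorem 2.** *Let $\nu>2$. There are $h_0,R_0>0$, depending only on $d,k,\bar\rho,\varepsilon,\Lambda$, such that the following holds. Consider an obstacle problem with $R\le R_0$, started from a finite feasible design with $\max_Fp\le h_0^\nu$.*

1. *If $d>2\nu$, the EP algorithm makes only finitely many evaluations in each compact subset of $D$.*
2. *If $d<2\nu$, the evaluations of the EP algorithm are dense in $\Omega$.*
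3. *For every $d$, the evaluations of the exact algorithm are dense in $\Omega$.*

Theorem 1 follows by placing a feasible pocket in an unvisited part of $D$. In cases 2 and 3, every pocket with nonempty interior is eventually found. The proofs are in Section C of the supplementary document.

### 4.3 Summary of the Mechanism

Informally, the argument has three parts.

- As $F$ fills up, the criterion there decreases. The algorithm returns to $F$ only after making POF correspondingly small in $D$. Under EP, a failure does not set POF to zero, so this requires many redundant failures.
- These failures raise the fitted mean in a thin layer inside $\partial D$. Because the process is pinned on $F$, the rise extrapolates to a large mean, of some order $Q$, throughout the interior.
- Somewhere in the layer, $u$ is only $O(Q^\gamma)$, where

$$\gamma=\frac{(\nu-1)(d+2\nu)}{d(s-2)}=1-\frac{(d-2\nu)(s-1)}{d(s-2)}.\tag{3}$$

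If $d>2\nu$, then $\gamma<1$. For large $Q$, the layer therefore looks more promising than the interior, whether or not the interior has been explored.

## 5. Concluding Remarks

EP can turn a successful constrained optimizer into one that never improves, even for smooth functions in the RKHS. The exploration factor in (2) does not prevent this. A simple safeguard is to interleave a dense sequence of evaluations, which gives convergence whenever $f$ is continuous and the feasible set is the closure of its interior. Section E describes the limits of our results.

## References

[1] D. Stenger et al., "A decade of Bayesian optimization for controller tuning and robot learning: Tutorial, review, and future prospects," arXiv:2609.09403, 2026.

[2] S. Wang and K. Li, "Constrained Bayesian optimization under partial observations: Balanced improvements and provable convergence," AAAI, 2024. arXiv:2312.03212.

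[3] T. Minka, "Expectation propagation for approximate Bayesian inference," UAI, 2001.

[4] E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," *J. Stat. Plan. Inference*, 2010.

[5] A. Bull, "Convergence rates of efficient global optimization algorithms," *JMLR*, 2011.

[6] H. Wang, J. Wang, Z. Dai, N.-Y. Chiang, S. H. Ng and C. Petra, "Convergence rates of constrained expected improvement," arXiv:2505.11323, 2025.

[7] F. Bachoc, C. Helbert and V. Picheny, "Gaussian process optimization with failures: Classification and convergence proof," *J. Glob. Optim.*, 2020.

[8] S. Iwazaki, S. Takeno, T. Tanabe and M. Irie, "Failure-aware Gaussian process optimization with regret bounds," NeurIPS, 2023.

[9] A. Marco et al., "Robot learning with crash constraints," *IEEE Robot. Autom. Lett.*, 2021.

[10] S. Petit, J. Bect and E. Vazquez, "Relaxed Gaussian process interpolation: A goal-oriented approach to Bayesian optimization," arXiv:2206.03034.

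[11] J. Cunningham, P. Hennig and S. Lacoste-Julien, "Gaussian probabilities and expectation propagation," arXiv:1111.6832.

[12] D. Yarotsky, "Examples of inconsistency in optimization by expected improvement," arXiv:1109.1320.

[13] M. Phan, Y. Abbasi-Yadkori and J. Domke, "Thompson sampling and approximate inference," NeurIPS, 2019.

[14] E. Bolthausen, J.-D. Deuschel and O. Zeitouni, "Entropic repulsion of the lattice free field," *Comm. Math. Phys.*, 1995.

[15] N. Abatangelo, S. Jarohs and A. Saldaña, "On the maximum principle for higher-order fractional Laplacians," arXiv:1607.00929.

[16] S. Dipierro and H.-C. Grunau, "Boggio's formula for fractional polyharmonic Dirichlet problems," arXiv:1606.03110.

[17] H.-C. Grunau and G. Sweers, "Positivity for equations involving polyharmonic operators with Dirichlet boundary conditions," *Math. Ann.*, 1997.

[18] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

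---

# Supplementary Document: Technical Appendices

Unless stated otherwise, positive constants $c,C$ depend only on $d,k,\bar\rho,\varepsilon,\Lambda$. The notation $a\asymp b$ means $cb\le a\le Cb$.

For an obstacle problem, put

$$\delta(x)=(R-|x-x^\circ|)_+,\qquad h=(\max_Fp)^{1/\nu},\qquad L=\log(1/h).$$

The quantity $h$ is positive and nonincreasing in $n$. We always take $h_0,R_0$ sufficiently small. Definition 1 gives

$$\Lambda\delta^2\le\Lambda R\delta\le g\le2\Lambda R\delta\ \text{ on }D,\qquad g\le-\tfrac\Lambda2\operatorname{dist}(\cdot,D)^2\ \text{ on }F.$$

## Section A. Kernel Estimates

For a closed set $Z$, let $H_Z$ consist of the functions in $H$ that vanish on $Z$. Put $p_Z(x)=\sup\{v(x):v\in H_Z,\ \|v\|\le1\}$. Then $K$ is the reproducing kernel of $H_S$, $p=p_S$, and $m$ is the projection of $g$ onto $H_S^\perp$.

Rescaling a fixed smooth bump gives, for $r\le1$, a function $0\le\psi_{x,r}\le1$ supported in $B(x,r)$, with $\psi_{x,r}(x)=1$ and $\|\psi_{x,r}\|\le Cr^{-\nu}$. The unit ball of $H$ is uniformly Lipschitz. Hence

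$$c\min\{1,\operatorname{dist}(x,Z)\}^\nu\le p_Z(x)\le C\operatorname{dist}(x,Z).\tag{A.1}$$

The next lemma is a form of the standard local interpolation bound [18].

**Lemma 1.** *For $v\in H_S$ and $x\in\Omega$,*

$$|v(x)|\le C(\delta(x)+h)^\nu\|v\|,\qquad|\nabla v(x)|\le C(\delta(x)+h)^{\nu-1}\|v\|.\tag{A.2}$$

*Also, for any ball of radius $t\le1$ and any $\ell>0$, there is a set $Z$ of at most $C(1+t/\ell)^d$ points with $p_Z\le\ell^\nu$ on that ball.*

*Proof.* Let $\|v\|\le1$ and $r\le1$, and split $v$ at frequency $1/r$. By Cauchy–Schwarz, the high-frequency part is $O(r^\nu)$, with gradient $O(r^{\nu-1})$. The low-frequency part has derivatives of order $q=\lfloor\nu\rfloor+1$ bounded by $Cr^{\nu-q}$. Thus some polynomial $P$ of degree less than $q$ satisfies

$$|v-P|+r|\nabla(v-P)|\le Cr^\nu\quad\text{on }B(x,2r).$$

Suppose $B(x,r)$ contains a ball of radius $cr$, every point of which is within $c'r$ of a zero of $v$. If $c'$ is small enough, equivalence of norms on polynomials gives $|P(x)|+r|\nabla P(x)|\le Cr^\nu$. The same bound then holds for $v$.

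By (A.1), every point of $F$ is within $Ch$ of $S$. Take $r=C'(\delta(x)+h)$ with $C'$ large. Then $F\cap B(x,r)$ contains a ball of radius $cr$, with $c$ depending only on $d$. This proves (A.2). For the last assertion, use a grid of mesh $c\min\{\ell,1\}$. ∎

Let $G$ be the reproducing kernel of $H_F$.

**Lemma 2.** *For $y\in D$,*

$$\|K(\cdot,y)-G(\cdot,y)\|^2\le CR^{-s-1}h^{\nu/(s+2)}.$$

*Proof.* Since $H_F\subset H_S$, the left side equals $p(y)^2-p_F(y)^2$, which is at most $2(p(y)-p_F(y))$.

Put $\eta=h^{\nu/(s+2)}$ and $F_t=\{x:\operatorname{dist}(x,\mathbb R^d\setminus F)\ge t\}$. Choose a smooth, compactly supported vector field $V$ equal to $x-x^\circ$ on $B(x^\circ,1/2)$ and to $-x$ near $\partial\Omega$. The diffeomorphism $T=\mathrm{id}+\eta V$ maps $F$ into $F_{4t}$, where $t=c\eta R$.

Composition with $T$ has norm at most $1+C\eta$ on $H$. Indeed, the chain rule gives this bound for the norms $\|(\kappa^2-\Delta)^qv\|_{L^2}$ with $q=0$ and $q=\lceil s\rceil$, and interpolation gives it on $H$.

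Take $v\in H_S$ with $\|v\|\le1$. Let $v_1$ be its convolution with a smooth probability density of radius $t$. Then $\|v_1\|\le1$ and $|v_1-v|\le Ct$. Since $|v|\le h^\nu$ on $F$, derivatives of $v_1$ of order $i$ are $O(h^\nu t^{-i})$ on $F_t$.

Choose a cutoff $\chi$ at scale $t$, supported in $F_t$ and equal to one on $F_{4t}$. Then

$$\|\chi v_1\|\le Ch^\nu t^{-s-1}\le C\eta R^{-s-1}.$$

The function $v_2=((1-\chi)v_1)\circ T$ belongs to $H_F$. It has norm at most $1+C\eta R^{-s-1}$ and satisfies $|v_2(y)-v(y)|\le C\eta$. Taking the supremum over $v$ gives $p(y)-p_F(y)\le C\eta R^{-s-1}$. ∎

Write $[x,y]=|x-y|+\delta(x)+\delta(y)$. The following estimate is proved in Section D.

**Lemma 3.** *If $R\le R_0$, then, with constants that may depend on $R$,*

$$G(x,y)\asymp\delta(x)^s\delta(y)^s[x,y]^{-d},\qquad x,y\in D.$$

## Section B. Fixed Points of Expectation Propagation

Let $\lambda=\phi(z)/\Phi(z)$. The truncation of $\mathcal N(z\varsigma,\varsigma^2)$ to $(0,\infty)$ has mean $\varsigma(z+\lambda)$ and variance $\varsigma^2(1-w)$, where $w=\lambda(z+\lambda)\in(0,1)$.

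Its ratio of mean to standard deviation is a continuous function of $z$. This function is injective: equal ratios would give equal first two moments after rescaling, and those moments determine a member of this exponential family. Its limits at $-\infty$ and $+\infty$ are $1$ and $\infty$.

We may therefore regard $w$ as a continuous function of the ratio $u\in(1,\infty)$. It tends to one as $u\downarrow1$, and $w(u)\sim u\phi(u)$ as $u\to\infty$. Thus

$$w(u)\asymp ue^{-u^2/2}.\tag{B.1}$$

We write $\mu_j,\sigma_j,u_j,\delta_j$ for values at $y_j$.

**Lemma 4.** *An EP fixed point exists. At every fixed point, $u_j>1$, and there are $a_j>0$ with*

$$\mu=m+\sum_ja_jK(\cdot,y_j),\qquad a_j\mu_j=\tau_j\sigma_j^2=w_j:=w(u_j).\tag{B.2}$$

*Moreover,*

$$\sigma(x)=\sup\Big\{v(x):v\in H_S,\ \|v\|^2+\sum_j\tau_jv(y_j)^2\le1\Big\}.\tag{B.3}$$

*Proof.* Gaussian conditioning gives the expansion of $\mu$ with $a_j=b_j-\tau_j\mu_j$. If the cavity is $\mathcal N(z\varsigma,\varsigma^2)$, then

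$$\tau_j=\sigma_j^{-2}-\varsigma^{-2},\qquad a_j=(\mu_j-z\varsigma)/\varsigma^2.$$

Moment matching gives $a_j=\lambda/\varsigma$ and (B.2). The EP covariance is the reproducing kernel of $H_S$ for the quadratic form in (B.3), which proves that formula.

For existence, we minimize an energy, following the approach of [3]. Extend $w$ by one on $(0,1]$, and let $\mathcal J(u)=\int_u^\infty w(t)\,dt/t$. Let $\pi$ be the nondegenerate Gaussian law of $\Gamma$ at the distinct failures. Minimize

$$\mathrm{KL}(q\,\|\,\pi)+\sum_j\mathcal J(\mu_j/\sigma_j)$$

over nondegenerate Gaussians $q$ with positive means. The divergence has compact sublevel sets, $\mathcal J\ge0$, and $\mathcal J(0+)=\infty$. Hence a minimizer exists.

Differentiation in the mean and covariance shows that $q$ has the site form and satisfies (B.2). The prior precision is positive definite, so $\tau_j\sigma_j^2<1$, and hence $u_j>1$. Reading the cavity computation backwards gives moment matching. ∎

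By (B.3), $0<\sigma\le p$ outside $S$. Both $p$ and $\sigma$ inherit the Lipschitz bounds of the unit ball of $H_S$. We call $w_j$ the *weight* of site $j$, and put $W=\sum_jw_j$.

**Lemma 5.** *Every fixed point has the following properties.*

*(a) $\|\mu-g/2\|^2+\sum_ja_jg(y_j)=W+\|g\|^2/4$.*

*(b) If $Z$ is finite and $p_{S\cup Z}(y_j)\le\sigma_j/2$ for all $j$ in a set $J$, then $\sum_{j\in J}w_j\le4|Z|/3$.*

*(c) Let $r\le1$. If $B(x,r)$ misses $S$ and its sites have total weight at most $1/2$, then $\sigma(x)\ge cr^\nu$.*

*Proof.* (a) By (B.2), $\langle\mu,v\rangle=\sum_ja_jv(y_j)$ for $v\in H_S$. Take $v=\mu-g$ and complete the square.

(b) On $H_S$, let $T_J=\sum_{j\in J}\tau_jK(\cdot,y_j)\otimes K(\cdot,y_j)$, and let $T$ be the sum over all sites. Then

$$\sum_{j\in J}w_j=\operatorname{tr}\big(T_J(I+T)^{-1}\big)\le\operatorname{tr}\big(T_J(I+T_J)^{-1}\big).$$

The last operator is bounded by both $I$ and $T_J$. Split its trace between $H_{S\cup Z}$ and the orthogonal complement in $H_S$, which has dimension at most $|Z|$. The trace is at most

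$$|Z|+\sum_{j\in J}\tau_jp_{S\cup Z}(y_j)^2\le|Z|+\tfrac14\sum_{j\in J}w_j.$$

(c) Let $\psi=\psi_{x,r}$, and let $M$ be the maximum of $\psi/\sigma$ on its support. Apply (B.3) at a maximizer:

$$M^2\le\|\psi\|^2+\sum_jw_j\psi(y_j)^2/\sigma_j^2\le\|\psi\|^2+M^2/2.$$

Therefore $1/\sigma(x)\le M\le Cr^{-\nu}$. ∎

## Section C. Theoretical Analysis of the Algorithms

On an obstacle problem, $\mathrm{EI}=\phi(0)p$. Both algorithms thus maximize

$$\alpha=p\,\min\{1,(1+\rho)\mathrm{POF}\},$$

and $\alpha\le h^\nu$ on $F$.

### C.1 Failures stay away from the boundary

Put $A_0=1+d/(\nu-2)$ and $A=(A_0+1)/(\nu-2)$.

**Lemma 6.** *Under the assumptions of Theorem 2, the EP algorithm satisfies the following at every time, in every dimension.*

*(I) Each failure $y_j$ has $\delta_j\ge L^{-A}$, and has at most $h^{-2\nu}$ earlier failures within distance $h$.*

*(II) For some $U=C\sqrt L$, the sites with $u_j>U$ have total weight at most $1/2$. Also $\sum_ja_j\le L^C$, and*

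$$\mu=g+\sum_ja_jG(\cdot,y_j)+e,\qquad e\in H_S,\quad\|e\|\le2\varepsilon.\tag{C.1}$$

*Furthermore, $h\to0$ as $n\to\infty$.*

*Proof.* Initially there are no failures. We assume (I), deduce (II), and show that the next evaluation preserves (I). All $o(1)$ terms refer to $h\to0$ and are uniform in $R$ and the history.

**Step 1. The total weight is polylogarithmic.** Covering $D$ by sets of diameter $h$ shows that $N\le Ch^{-d-2\nu}$. The assertion about $U$ follows from (B.1).

Since $\delta_j\ge h$, (A.2) gives $p(y_j)\le C\delta_j^\nu$. This is at most $g(y_j)/(4U)$ when $\delta_j\le t_*:=cU^{-1/(\nu-2)}$. At the other sites, $g(y_j)/(4U)\ge ct_*^\nu$. Lemma 1 therefore provides a set $Z$ with

$$|Z|\le Ct_*^{-d},\qquad p_{S\cup Z}(y_j)\le g(y_j)/(4U)\quad\text{for all }j.$$

By Lemma 5(a), the sites with $\mu_j\le g(y_j)/2$ have total weight at most $(W+1)/2$. The sites with $\mu_j>g(y_j)/2$ and $u_j\le U$ have $\sigma_j\ge g(y_j)/(2U)$, so Lemma 5(b) applies to them. Hence

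$$W\le\tfrac12+\tfrac12(W+1)+\tfrac43|Z|.$$

Together with Lemma 5(a) and $g(y_j)\ge\Lambda L^{-2A}$, this gives

$$W\le L^{A_0},\qquad\|\mu-g\|\le L^{A_0},\qquad\sum_ja_j\le L^C.\tag{C.2}$$

**Step 2. The model is accurate on $F$.** We prove (C.1) and

$$|\mu-g|\le2\varepsilon p,\qquad\sigma\ge p/2\qquad\text{on }F.\tag{C.3}$$

Both are immediate if $N=0$. Otherwise, put $M=\max_j1/\sigma_j$. Apply (B.3) to a bump of radius $L^{-A}$ at a maximizing site. Since $\tau_j=w_j/\sigma_j^2=a_ju_j/\sigma_j$, we get

$$M^2\le L^C+\sum_j\tau_j\le L^C+\tfrac12M^2+MU\sum_ja_j.$$

Thus $M\le L^C$ and $\sum_j\tau_j\le L^C$.

Let $\Delta_j=K(\cdot,y_j)-G(\cdot,y_j)$. As $R\ge\delta_j\ge L^{-A}$, Lemma 2 gives $\|\Delta_j\|\le L^Ch^c$. Therefore

$$\sum_ja_j\|\Delta_j\|\le\varepsilon,\qquad\sum_j\tau_j\|\Delta_j\|^2\le1.$$

Taking $e=m-g+\sum_ja_j\Delta_j$ proves (C.1) and the first part of (C.3).

For $x\in F\setminus S$, the function $v=K(\cdot,x)/p(x)$ has norm one and $v(x)=p(x)$. Moreover $|v(y_j)|=|\Delta_j(x)|/p(x)\le\|\Delta_j\|$. Now (B.3) proves the second part of (C.3).

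**Step 3. The next failure cannot be close to the boundary.** Let $x$ be the next point. At a maximizer of $p$ on $F$, (C.3) gives $u\le4\varepsilon$. Hence

$$\alpha(x)\ge h^\nu/4,\qquad p(x)\ge h^\nu/4,\qquad u(x)\le\sqrt{2\nu L+3}.\tag{C.4}$$

Suppose $x\in D$. By (C.2), (C.4) and (A.2),

$$\Lambda\delta(x)^2\le g(x)\le\mu(x)+L^{A_0}p(x)\le CL^{A_0}(\delta(x)+h)^\nu.\tag{C.5}$$

If $\delta(x)>h$, this gives $\delta(x)\ge L^{-A}$, as required.

If $\delta(x)\le h$, it gives $\delta(x)\le L^Ch^{\nu/2}$. Follow an outward radius from $x$ to $x'\in\partial D$. Continue for a distance $h^{(\nu+2)/4}=o(h)$ to a point $x''\in F$.

On this segment, $p$ and $\sigma$ have Lipschitz constant $Ch^{\nu-1}$, and $\mu-g$ has Lipschitz constant $L^Ch^{\nu-1}$. By (C.4), both $p(x')$ and $p(x'')$ equal $(1+o(1))p(x)$. Transferring (C.3) from $x'$ to $x$, and using $g(x)>0$, gives

$$\mu(x)\ge-(2\varepsilon+o(1))p(x),\qquad\sigma(x)\ge(\tfrac12-o(1))p(x).$$

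Thus $u(x)\ge-5\varepsilon$, so $\alpha(x)\le\vartheta p(x)$.

In contrast, $g(x'')\le-\frac\Lambda2h^{(\nu+2)/2}$ and $p(x'')\le h^\nu$. Since $\nu>2$, (C.3) implies $u(x'')\to-\infty$. Therefore $\alpha(x'')\ge(1-o(1))p(x)$, contradicting the choice of $x$.

**Step 4. Nearby failures are limited.** Suppose $x$ fails and $|y_j-x|\le h$. We have $\sigma_j\ge L^{-C}$, while $\mu$ and $\sigma$ have suprema and Lipschitz constants at most $L^C$. Hence $u_j\le u(x)+1$.

By (B.1) and (C.4), $w_j\ge h^{3\nu/2}$. There are at most $Wh^{-3\nu/2}\le h^{-2\nu}$ such sites. Thus a failure, which leaves $h$ unchanged, preserves (I). A feasible evaluation can only decrease $h$, which also preserves (I).

Finally, suppose $h$ were bounded below. Then (I) would bound the number of failures. By (A.1) and (C.4), the new feasible points would be uniformly separated, so their number would be bounded too. This is impossible. ∎

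### C.2 Proof of Theorem 2, statement 1

By (A.2), the remainder in (C.1) satisfies $|e|\le C\delta^\nu\le g/2$ on $\{\delta\ge h\}$, provided $R_0$ is small.

In this subsection and the next, $R$ is fixed, constants may depend on it, and $n$ is large. Lemma 3 gives

$$\mu(x)\asymp\delta(x)+\delta(x)^s\sum_j\frac{a_j\delta_j^s}{[x,y_j]^d}\qquad\text{when }\delta(x)\ge h.\tag{C.6}$$

Put $Q=1+\sum_ja_j\delta_j^s\le L^C$. On each fixed compact subset of $D$, (C.6) gives $\mu\asymp Q$, with constants depending on the subset.

**Step 1. Some ball near the boundary has controlled weight.** Let $t=(R/4)Q^{-1/(s-2)}$. Then $t\ge2h$ for large $n$. Choose at least $ct^{1-d}$ mutually $t$-separated points $z_i$ on the sphere $\{\delta=t\}$.

At most $C2^{l(d-1)}$ of these points lie within $2^lt$ of any given point. Consequently $\sum_i[z_i,y]^{-d}\le Ct^{-d}$ for every $y\in D$. By averaging, some $i$ satisfies

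$$\sum_ja_j\delta_j^s[z_i,y_j]^{-d}\le CQ/t\le Ct^{1-s}.$$

Let $B=B(z_i,t/2)$. By (C.6), $\mu\le Ct$ on $B$. The sites in $B$ have $\delta_j\asymp[z_i,y_j]\asymp t$. It follows that

$$\sum_{y_j\in B}a_j\le Ct^{1-2\nu},\qquad\sum_{y_j\in B}w_j=\sum_{y_j\in B}a_j\mu_j\le Ct^{2-2\nu}.$$

**Step 2. That ball contains a competitive point.** Pack $B$ with disjoint balls of radius $\ell=ct^{1+(2\nu-2)/d}$. For small $c$, their number exceeds twice the weight of $B$. One of them therefore has weight at most $1/2$.

At its center $z$, Lemma 5(c) gives $\sigma(z)\ge c\ell^\nu$. With $\gamma>0$ as in (3),

$$u(z)\le Ct\ell^{-\nu}\le Ct^{-(\nu-1)(1+2\nu/d)}\le CQ^\gamma.$$

Also $p(z)\ge ct^\nu$ by (A.1). Hence

$$\max_\Omega\alpha\ge\exp(-CQ^{2\gamma}).\tag{C.7}$$

**Step 3. Interior evaluations stop.** Fix a compact set $E\subset D$, on which constants may now depend. Suppose the next point $x$ lies in $E$. Since $\alpha(x)\le\exp(-u(x)^2/2)$, (C.7) gives

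$$cQ/\sigma(x)\le u(x)\le CQ^\gamma.$$

Because $\gamma<1$ and $\sigma\le1$, we obtain $Q\le C$ and $\sigma(x)\ge c$.

By Lipschitz continuity, there is a fixed $r_E>0$ such that $\sigma\ge c$, $\delta\ge c$ and $\mu\le C$ on $B(x,r_E)$. Each site in this ball has $u_j\le C$, so $a_j=w(u_j)/\mu_j\ge c$. It therefore contributes at least a constant to $Q$.

Thus, at every sufficiently late visit to $E$, at most $C$ earlier failures lie within $r_E$ of the new point. Covering $E$ by finitely many sets of diameter less than $r_E$ shows that there are finitely many visits. ∎

### C.3 Proof of Theorem 2, statement 2

For $t=R,R/2,R/4,\dots$, cover the layer $\{t/2\le\delta\le t\}$ by at most $Ct^{1-d}$ balls of radius $t/4$ centered in it. Only layers with $t\ge L^{-A}\ge4h$ contain sites.

Consider one such ball. Write $bt^{-\nu}$ for the sum of $a_j$ over its sites with $u_j\le U$, and suppose $b>0$. By (C.6), on this ball

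$$\mu\ge t^\nu M,\qquad M=c(t^{1-\nu}+b).$$

These sites have $\sigma_j\ge t^\nu M/U$. Since $\sigma_j\le p(y_j)\le Ct^\nu$, we also have $M\le CU$. Lemmas 1 and 5(b) bound their total weight by $C(U/M)^{d/\nu}$. That weight is at least $bM$, so

$$b\,(t^{1-\nu}+b)^{1+d/\nu}\le CU^{d/\nu}.$$

The left side is at least $(bt^{1-\nu})^{1+d/(2\nu)}$. Hence $b\le CU^{d/s}t^{\nu-1}$. The sites with $u_j\le U$ in the whole layer therefore contribute to $Q$ at most

$$Ct^{1-d}\cdot U^{d/s}t^{-1}\cdot t^s=CU^{d/s}t^{\nu-d/2}.$$

For $d<2\nu$, these bounds are summable over the layers, and $d/s<1$. The sites with $u_j>U$ contribute at most $C$ in total, because $a_j\delta_j^s=w_j\delta_j^s/\mu_j\le Cw_j$. Thus $Q=o(\sqrt L)$.

Suppose a neighborhood of some $z\in D$ is never evaluated. Lemma 5(c) gives $p(z)\ge\sigma(z)\ge c_z>0$ at all times. Then $u(z)=o(\sqrt L)$, and eventually

$$\alpha(z)\ge h^{o(1)}>h^\nu\ge\sup_F\alpha.$$

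All later evaluations fail, contradicting $h\to0$. The evaluations are therefore dense in $D$. They are dense in $F$ by (A.1) and $h\to0$. ∎

### C.4 Proof of Theorem 2, statement 3

Constants are again independent of $R$.

**Step 1. All failures have $\delta>h$, and $\mathbb P(\mathcal E)\ge1-\varepsilon$.** Assume the first assertion inductively. By (A.2), $m\ge g/2\ge\Lambda\delta^2/2$ on $\{\delta\ge h\}$.

Use the covering from C.3 for $t\ge h$. On each ball, (A.2) shows that $(\Gamma-m)/t^\nu$ has bounded variance and increments of standard deviation at most $C|x-x'|/t$. Dudley's bound and Gaussian concentration show that its supremum norm exceeds $a$ with probability at most $Ce^{-ca^2}$. Hence

$$1-\mathbb P(\mathcal E)\le C\sum_{t=R,R/2,\dots}t^{1-d}\exp(-ct^{4-2\nu})\le\varepsilon$$

when $R_0$ is small. Consequently,

$$\mathrm{POF}\le\frac{\Phi(-m/p)}{1-\varepsilon},\qquad1-\mathrm{POF}\le\frac{\Phi(m/p)}{1-\varepsilon}.\tag{C.8}$$

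On $F\setminus S$ we have $m/p\le\varepsilon$, so $\mathrm{POF}\ge1/4$. The next point $x$ thus has $\alpha(x)\ge h^\nu/4$ and $m(x)/p(x)\le C\sqrt L$.

Now repeat Step 3 of Lemma 6 with $(m,p)$ in place of $(\mu,\sigma)$, using $\|m-g\|\le\varepsilon$. If $0<\delta(x)\le h$, that argument and (C.8) give $\alpha(x)\le\vartheta p(x)$ and $\alpha(x'')\ge(1-o(1))p(x)$. This contradiction completes the induction.

**Step 2. We have $h\to0$.** Otherwise $h\ge h_\infty>0$, and (A.1) allows only finitely many feasible evaluations. After the last one, the law of $\Gamma$ is fixed. Each further failure multiplies $\mathbb P(\mathcal E)$ by $1-\mathrm{POF}(x)\le1-h_\infty^\nu/8$. This contradicts Step 1.

**Step 3. No ball is missed.** Suppose $B(z,r)\subset D$ is never evaluated, and put $\psi=\psi_{z,r}\in H_S$. Since $|m(z)|\le\varepsilon$ and $p(z)\le1$, the event $\mathcal E\cap\{\Gamma(z)\le2\}$ has probability at least $1/2$.

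Subtracting $2\psi$ preserves $\mathcal E$. The Cameron–Martin formula and Cauchy–Schwarz give

$$\mathbb P(\mathcal E\cap\{\Gamma(z)\le0\})\ge\tfrac14e^{-4\|\psi\|^2}.$$

Also $p(z)\ge cr^\nu$. Hence $\alpha(z)$ stays bounded away from zero and eventually exceeds $h^\nu$. Feasible evaluations then stop, contradicting Step 2. Density in $F$ follows as before. ∎

### C.5 Proof of Theorem 1

**Step 1. Reach a fine feasible design.** Call $g\in C_c^\infty$ a *seed with center $x^\circ$* if

$$|x^\circ|<1/4,\qquad\|g\|<\varepsilon,\qquad\nabla^2g\prec-\Lambda I\ \text{on }\Omega,$$

and $g=-\Lambda|x-x^\circ|^2$ near $x^\circ$. For small $\Lambda$, cutting off this quadratic outside $\Omega$ gives a seed. Choose its center outside the initial design, and fix $\Lambda$.

For a seed and $f\equiv0$, all points of $\Omega$ are feasible and $u\le\varepsilon$. Each new point has $p(x)\ge\frac14\max_\Omega p$. By (A.1) and packing, there is an $n_1$, independent of the seed, after which $\max_\Omega p\le h_0^\nu$.

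We can arrange that the first $n_1$ points avoid the center. Suppose $x_1,\dots,x_n$ avoid it and $x_{n+1}=x^\circ$. Take a smooth cutoff $\chi$ that equals one near $x^\circ$ and vanishes at $x_1,\dots,x_n$. Replace $g$ by

$$g+\Lambda\chi\,\big(|x-x^\circ|^2-|x-z|^2\big),$$

where $z\ne x^\circ$ is sufficiently close to $x^\circ$. This is a seed with center $z$. The first $n$ observations are unchanged, so the next point is still $x^\circ$. Finitely many replacements suffice.

Finally, add $\Lambda R^2\chi$, where $\chi$ equals one near the final center and vanishes at the first $n_1$ points. For small $R$, this gives an obstacle problem with the same first $n_1$ observations. Theorem 2 applies to both algorithms from that time.

**Step 2. Insert the optimum.** By statement 1 of Theorem 2, the EP algorithm never evaluates some closed ball $B\subset D$. Let $\psi$ be a bump supported in $B$. By Sard's theorem, choose $M$ so that $1/M\in(0,\max_D\psi/g)$ is a regular value of $\psi/g$. Set $\tilde g=g-M\psi$.

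All zeros of $\tilde g$ in $\Omega$ are regular. The pocket $P=\{x\in D:\tilde g(x)\le0\}$ lies in $B$ and contains strictly feasible points. Choose $\tilde f\in C_c^\infty(D)$ with $-1\le\tilde f\le0$ and $\tilde f=-1$ on $B$.

Outside $P$, the problems $(0,g)$ and $(\tilde f,\tilde g)$ return identical observations. The EP run is therefore unchanged, and its best value stays zero. The exact run is unchanged until it enters $P$, which it does by statement 3 of Theorem 2. It then observes the minimum $-1$. ∎

## Section D. Proof of Lemma 3

Translate and rescale $D$ to the unit ball $\mathbb B$. Up to a constant factor, the inner product becomes

$$\langle v,v'\rangle_R=\int(\kappa^2R^2+|\xi|^2)^s\,\hat v\,\overline{\hat v'}\,d\xi.$$

The complement $O$ of the rescaled box lies at distance at least $c/R$ from $\mathbb B$. In this section, $\delta$ and $[x,y]$ refer to $\mathbb B$, and constants are independent of $R$.

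**Step 1. The unperturbed kernel.** Let $X$ consist of the functions in $H^s$ that vanish outside $\mathbb B$, with norm $\|\cdot\|_0$ obtained by setting $R=0$. Its reproducing kernel is the Dirichlet Green function of $(-\Delta)^s$. Boggio's formula, valid for every real $s>1$ by [15, Theorem 1.4], gives after a change of variable

$$G_0(x,y)=c\,\theta^s\int_0^1\frac{t^{s-1}\,dt}{(|x-y|^2+t\theta)^{d/2}},\qquad\theta=(1-|x|^2)(1-|y|^2).\tag{D.1}$$

Since $s>d/2$ and $|x-y|^2+\theta\asymp[x,y]^2$, the kernel $G_0$ satisfies the asserted two-sided estimate.

A function vanishing on the rescaled $F$ is the sum of a member of $X$ and a function vanishing outside $O$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_R$-orthogonal projection onto the latter functions. On $\mathbb B\times\mathbb B$, $G$ is then the kernel of $X$ for the form

$$\langle v,v'\rangle_R-\langle\Pi v,\Pi v'\rangle_R=:\langle v,v'\rangle_0+\mathcal B(v,v').$$

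Define $T$ on $X$ by $\langle Tv,v'\rangle_0=\mathcal B(v,v')$.

**Step 2. Local bounds.** Take Whitney cubes $I$ of $\mathbb B$, with sides $\ell_I\asymp\operatorname{dist}(I,\partial\mathbb B)$. Let $\chi_I$ be the usual smooth partition of unity on slightly enlarged cubes $I^*$. Put $r_{IJ}=\ell_I+\ell_J+\operatorname{dist}(I,J)$.

Each pair is either *close*, with $\ell_I\asymp\ell_J\asymp r_{IJ}$, or *separated*, with further enlargements at distance comparable to $r_{IJ}$. For $v$ supported in $I^*$, scaling gives

$$\|v\|_\infty\le C\ell_I^\nu\|v\|_0,\qquad\|v\|_{L^1}\le C\ell_I^{s+d/2}\|v\|_0,\qquad\|v\|_{H^{s-1}}\le C\ell_I\|v\|_0.\tag{D.2}$$

For all $v\in X$, we also have $\|\chi_Iv\|_0\le C\|v\|_0$. This is the scaled Poincaré inequality, since $v$ vanishes on a ball of radius $\ell_I$ within distance $C\ell_I$ of $I$.

We claim that, for $v,v'$ supported in $I^*,J^*$,

$$|\mathcal B(v,v')|\le CR^2(\ell_I\ell_J)^{s+d/2}\,r_{IJ}^{2-d-2s}\,\|v\|_0\|v'\|_0.\tag{D.3}$$

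The difference of the two Fourier symbols is at most $CR^2(1+|\xi|^2)^{s-1}$. With (D.2), this controls its contribution for close pairs.

Off the origin, $(\kappa^2R^2-\Delta)^s$ has convolution kernel $c_s|z|^{-d-2s}\Psi(\kappa R|z|)$. Here $\Psi(t)=t^a\mathsf K_a(t)$, $a=s+d/2$, and $\mathsf K_a$ is the modified Bessel function. The constant $c_s$ vanishes for integer $s$. Since $a>1$, $\Psi$ is bounded and $\Psi(t)=\Psi(0)+O(t^2)$. The kernel difference is therefore $O(R^2|z|^{2-d-2s})$, which handles separated pairs.

Finally, if $\omega$ vanishes outside $O$, the same kernel bound gives

$$|\langle v,\omega\rangle_R|\le CR^{2s+d/2}\|v\|_{L^1}\|\omega\|_{L^2}\le CR^{s+d/2}\|v\|_{L^1}\|\omega\|_R.$$

Thus $\|\Pi v\|_R\le CR^{s+d/2}\|v\|_{L^1}$, completing (D.3). These estimates also show that $\mathcal B$ has norm $O(R^2)$ with respect to the $H^{s-1}$ norm. For small $R$, therefore,

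$$G(\cdot,y)=\sum_{i\ge0}(-T)^iG_0(\cdot,y).$$

Next, let $\zeta\in X^*$ be supported in $J^*$, and let $v_\zeta\in X$ represent it. Then

$$\|\chi_Iv_\zeta\|_0\le C(\ell_I\ell_J)^{d/2}r_{IJ}^{-d}\,\|\zeta\|_{X^*}.\tag{D.4}$$

For close pairs, this is the bound on multiplication by $\chi_I$. For separated pairs, differentiating (D.1) $i$ times in $x$ and $j$ times in $y$ gives the bound $C\ell_I^{s-i}\ell_J^{s-j}r_{IJ}^{-d}$. Insert a cutoff around $J^*$ in $v_\zeta(x)=\zeta(G_0(x,\cdot))$ and rescale in each variable. This proves (D.4).

**Step 3. Sum the perturbation.** Fix $y$, lying in a cube $Y$, and define

$$\mathcal N(v)=\sup_I\ \ell_I^{-d/2}r_{IY}^d\,\|\chi_Iv\|_0.$$

Evaluation at $y$ has norm $G_0(y,y)^{1/2}\asymp\ell_Y^\nu$. So (D.4) gives $\mathcal N(G_0(\cdot,y))\le C\delta(y)^s$.

Expand both arguments of $\mathcal B$ using the partition of unity. This is legitimate because the partial sums converge in $H^{\lfloor s\rfloor}$, by Hardy's inequality. From (D.3) and (D.4),

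$$\|\chi_ITv\|_0\le CR^2\mathcal N(v)\,\ell_I^{d/2}\sum_{J,J'}\frac{(\ell_J\ell_{J'})^{d+s}}{r_{IJ}^d\,r_{JJ'}^{d+2s-2}\,r_{J'Y}^d}.$$

Since $(\ell_J\ell_{J'})^s\le r_{IJ}^{1/2}r_{JJ'}^{2s-1}r_{J'Y}^{1/2}$, the sum is at most

$$\sum_{J,J'}\ell_J^d\ell_{J'}^d\;r_{IJ}^{1/2-d}\,r_{JJ'}^{1-d}\,r_{J'Y}^{1/2-d}.$$

In each term, one of the three distances is at least $cr_{IY}$, so its factor is at most $Cr_{IY}^{-d}$. The other two factors have bounded sums, because $|z|^{1/2-d}$ and $|z|^{1-d}$ are locally integrable. Hence $\mathcal N(Tv)\le CR^2\mathcal N(v)$.

Summing the series and applying the first bound of (D.2) yields

$$|G(x,y)-G_0(x,y)|\le CR^2\,\delta(x)^s\delta(y)^s[x,y]^{-d}\le\tfrac12G_0(x,y)$$

for $R\le R_0$. Undoing the scaling proves the lemma. ∎

## Section E. Further Discussions

### E.1 Limitations

The results concern fixed hyperparameters, noise-free values and EP run to a fixed point. They are asymptotic and do not dispute the finite-budget experiments of [2]. The counterexample has a flat objective on the known feasible component, and its RKHS norm may be large.

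Theorem 1 concerns individual RKHS functions, so it does not decide almost sure convergence under the prior. The positive statements of Theorem 2 concern obstacle problems, and do not establish consistency for every problem. The cases $d=2\nu$ and $\nu\le2$ remain open.

### E.2 Potential Impact

Lemmas 4 and 5 use neither the obstacle geometry nor the infill criterion. They control the fitted mean and local variance through the site weights alone. They are therefore available for other sequential designs that fit censored GP observations by EP.
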